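# THE WORST-CASE PRICE OF THE NONPARAMETRIC ORACLE PROPERTY FOR THE ADAPTIVE COSSO WITH POWER WEIGHTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The adaptive COSSO weights each functional component by a negative power of the size of an initial estimate. We find its best worst-case rate exponent when that size may be any seminorm of the response vector. We work with additive models having a fixed number of predictors, Sobolev smoothness $m\ge2$, Gaussian errors, and a uniform random design. Let $1/2<r\le s\le r_0=2m/(2m+1)$. With nonrandom tuning parameters, consistent selection can be combined with squared error $O_p(n^{-s})$ at each fixed function and $O_p(n^{-r})$ uniformly over the unit ball if and only if
$$(2r-1)^2<(2m-1)(1-s)(1-r/r_0).$$
The condition remains necessary for every design density bounded above and away from zero. For cubic splines, the nonparametric oracle property thus limits the uniform exponent to about $0.661$, and consistent selection alone limits it to about $0.685$, while the minimax exponent is $0.8$. With at least seven predictors and a uniform design, the second limit also holds for data-driven penalty levels, if the power is $o(\log n)$ and false selections are controlled uniformly. Weights outside the class attain both the oracle property and the minimax rate.

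*Key words and phrases:* Adaptive LASSO, additive model, lower bound, minimax rate, smoothing spline, variable selection.

## 1. Introduction

Suppose that $y_i=f_0(\boldsymbol x_i)+\varepsilon_i$, $i=1,\dots,n$, where $f_0$ is a sum of smooth functions of $p$ predictors and some of these functions vanish. The COSSO of Lin and Zhang (2006) estimates $f_0$ by penalizing the sum of the Sobolev norms of its components, so that one penalty both smooths and selects. Storlie, Bondell, Reich, and Zhang (2011), henceforth SBRZ, added weights modeled on the adaptive LASSO of Zou (2006). For periodic functions on a tensor product design, they showed that the resulting ACOSSO has the *nonparametric (np-) oracle property*: at each fixed $f_0$, it discards the uninformative predictors and converges at the optimal rate. They preferred the $L_2$ norm of an initial estimate to its Sobolev norm as a source of weights, and raised the possibility that other weights would do better.

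In parametric models, an oracle property at fixed parameters is known to conceal poor worst-case behavior. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection is incompatible with the minimax rate. The work closest to ours is that of Pötscher and Schneider (2009) and Amann and Schneider (2018), who found the uniform rate of the adaptive LASSO. In that setting the loss is unavoidable, but tuning can reduce it to a factor that diverges arbitrarily slowly.

For additive models, Bach (2008) established selection consistency of adaptive kernel procedures at fixed functions. Huang, Horowitz, and Wei (2010) obtained consistent selection and the optimal rate for an adaptive group LASSO, with the nonzero components bounded away from zero. Koltchinskii and Yuan (2010) and Raskutti, Wainwright, and Yu (2012) obtained uniform estimation bounds using separate penalties for sparsity and smoothness. These results do not determine the worst-case error of the ACOSSO.

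How far can a better choice of weights take it? We answer this for all weights that are a negative power of a seminorm of the responses, which includes every norm of every linear initial estimate. The answer differs from the parametric one in two ways. The loss is a power of $n$, which we identify exactly for the uniform design. It is also avoidable, but only by leaving this class of weights.

Section 2 gives the setting and Section 3 defines the weights. The results are in Section 4, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2. Smoothing Splines and the ACOSSO

Fix integers $m\ge2$ and $p\ge1$. Throughout, the $\boldsymbol x_i$ are i.i.d. on $[0,1]^p$ with a density bounded above and away from zero. The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design. We call the design *uniform* if the density is one.

Let $\mathcal H$ consist of the functions in the Sobolev space of order $m$ on $[0,1]$ that integrate to zero, with
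$$\|h\|_{\mathcal H}^2=\sum_{l=1}^{m-1}\Big(\int_0^1h^{(l)}\Big)^2+\int_0^1(h^{(m)})^2 .$$
Let $\mathcal F$ be the space of functions $f(\boldsymbol x)=b+\sum_jf_j(x_j)$ with $f_j\in\mathcal H$. Put $\|f\|_{\mathcal F}^2=b^2+\sum_j\|f_j\|_{\mathcal H}^2$, and let $\mathcal B$ be the unit ball of $\mathcal F$. The additive space of SBRZ is the case $m=2$.

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm, and $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ with norm $\|\cdot\|_n$. Where needed, a function is identified with its vector of values at the design points.

We use two standard facts about $\mathcal H$. First, it has an orthogonal basis $\phi_1,\phi_2,\dots$ that is orthonormal in $L_2$, with $d_k=\|\phi_k\|_{\mathcal H}$ nondecreasing and $d_k\asymp k^m$. Second,
$$\|h\|_\infty^2\le CJ\big(\|h\|^2+J^{-2m}\|h\|_{\mathcal H}^2\big),\qquad h\in\mathcal H,\ J\ge1. \tag{2.1}$$
Let $V_K$ be the span of $\phi_1,\dots,\phi_K$.

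The ACOSSO estimate $\hat f$ is any measurable minimizer over $\mathcal F$ of
$$\|\boldsymbol y-f\|_n^2+\lambda\sum_{j=1}^pw_j\|f_j\|_{\mathcal H}, \tag{2.2}$$
where $\lambda>0$ and $0<w_j\le\infty$. An infinite weight forces the component to vanish.

Let $U=\{j:f_{0j}=0\}$. We say that $\hat f$

- is *selection consistent* if $P(\{j:\hat f_j=0\}=U)\to1$ for each fixed $f_0\in\mathcal F$;
- has *pointwise exponent* $s$ if $\|\hat f-f_0\|_n^2=O_p(n^{-s})$ for each fixed $f_0\in\mathcal F$;
- has *uniform exponent* $r$ if $\|\hat f-f_0\|_n^2=O_p(n^{-r})$ uniformly over $f_0\in\mathcal B$, or equivalently along every sequence in $\mathcal B$.

The minimax exponent is $r_0=2m/(2m+1)$ (Stone (1985)). By the np-oracle property we mean selection consistency together with pointwise exponent $r_0$.

## 3. A General Class of Adaptive Weights

We call
$$w_j=N_j(\boldsymbol y)^{-\gamma},\qquad j=1,\dots,p, \tag{3.1}$$
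*power weights* if $\gamma\ge0$ and each $N_j$ is a seminorm on $\mathbb R^n$. The seminorms may depend on $n$ and, measurably, on the design. Except in Theorem 2, $\lambda=\lambda_n$ and $\gamma=\gamma_n$ are nonrandom but otherwise unrestricted. For $\gamma=0$ all weights are one, which gives the COSSO.

If $\tilde f$ is linear in $\boldsymbol y$, then any seminorm of $\tilde f_j$ is an admissible $N_j$. For instance, $\tilde f$ may be the smoothing spline that minimizes
$$\|\boldsymbol y-f\|_n^2+\lambda_0\sum_j\|f_j\|_{\mathcal H}^2 \tag{3.2}$$
with nonrandom $\lambda_0$. The class therefore contains the weights $\|\tilde f_j\|^{-\gamma}$ analyzed by SBRZ, as well as $\|\tilde f_j\|_{\mathcal H}^{-\gamma}$. It also allows supremum norms, maxima over many bandwidths, and the addition of a multiple of the residual standard deviation to the norm. It does not cover nonlinear initial estimates, such as a COSSO fit or a spline tuned by cross validation.

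### 3.1. Choosing the seminorm

The following choice attains every exponent that is attainable under the uniform design. Let $\check f$ be the least squares fit over the functions in $\mathcal F$ whose components lie in $V_{K'}$, where $K'=\lceil n^{1/(2m)}\rceil$. If it is not unique, take the solution of minimum $L_2$ norm. For $K\le K'$ and $\tau>0$, set
$$N_j(\boldsymbol y)=|\check f_j|_\tau,\qquad |h|_\tau^2=\sum_{k\le K}\min(d_k,\tau)^2\Big(\int_0^1 h\phi_k\Big)^2. \tag{3.3}$$
This combines the two norms considered by SBRZ. It is the Sobolev norm at low frequencies, and a multiple of the $L_2$ norm at higher frequencies up to $K$.

## 4. Asymptotic Properties

We begin with the tuning used in the theory of SBRZ.

**Proposition 1.** (Uniform Rate with $L_2$ Weights) *Let $w_j=\|\tilde f_j\|^{-\gamma}$, with $\gamma>0$ fixed and $\tilde f$ given by (3.2), and let $\lambda_0\asymp\lambda\asymp n^{-r_0}$. Then $\hat f$ has uniform exponent $r$ if and only if $r\le2r_0/(2+\gamma)$.*

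For $m=2$, their condition $\gamma>3/4$ gives an exponent below $32/55$. The value $\gamma=2$ gives $2/5$, half the minimax exponent. The main theorem shows how much can be recovered by changing $\lambda$, $\gamma$, and the seminorms together.

**Theorem 1.** (Attainable Exponents) *Let $1/2<r\le s\le r_0$.*

(i) *If an ACOSSO with power weights is selection consistent and has pointwise exponent $s$ and uniform exponent $r$, then*
$$(2r-1)^2<(2m-1)(1-s)(1-r/r_0). \tag{4.1}$$
*It suffices to assume selection consistency at $f_0=0$ and the pointwise rate at functions in $\mathcal B$.*

(ii) *If the design is uniform and (4.1) holds, then (3.3) gives such an estimator for suitable $\lambda,\gamma,K,\tau$. For this estimator, $P(\hat f_j=0\text{ for all }j\in U)\to1$ uniformly over $\mathcal B$.*

**Corollary 1.** (Price of the np-Oracle Property) *Assume a uniform design, and consider ACOSSO estimators with power weights.*

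(a) *An np-oracle estimator with uniform exponent $r$ exists if and only if $r<r_\dagger$, where $r_\dagger$ is the root in $(1/2,r_0)$ of $(2r-1)^2=(2r_0-1)(1-r/r_0)$. For every $m$, $r_\dagger<3/4$.*

(b) *A selection consistent estimator with uniform exponent $r$ exists if and only if*
$$r<r_*=\frac{\gamma_*^2-1}{\gamma_*^2+\gamma_*-1},\qquad\text{where }\gamma_*=\frac{1+\sqrt{8m+1}}2 .$$

For $m=2$,
$$r_\dagger=\frac{65+3\sqrt{185}}{160}\approx0.661,\qquad r_*=\frac{3\sqrt{17}-11}{2}\approx0.685 .$$
As $m\to\infty$ the minimax exponent tends to one, but $r_\dagger\to3/4$. In the same limit, $1-r_*\sim(2m)^{-1/2}$, whereas $1-r_0\sim(2m)^{-1}$.

In practice $\lambda$ is chosen by cross validation or BIC, and $\gamma$ may be tuned too. The next theorem applies to all values of $\lambda$ simultaneously, so it covers even a choice made with knowledge of $f_0$.

**Theorem 2.** (Data-Driven Tuning) *Assume a uniform design and $p\ge7$. Let $r>r_*$ and $\Gamma_n=o(\log n)$, and let $N_1,\dots,N_p$ be any seminorms as in (3.1). For all large $n$ there is an $f_0\in\mathcal B$ for which the following holds on an event of probability at least $1/20$. For every $\lambda>0$ and $\gamma\in[0,\Gamma_n]$, every minimizer of (2.2) satisfies*
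$$\hat f_j\ne0\ \text{ for some }j\in U\qquad\text{or}\qquad\|\hat f-f_0\|_n^2>n^{-r}.$$

By Theorem 1(ii), $r_*$ cannot be replaced by a smaller number. Our last result shows that the loss is due to the form (3.1).

**Proposition 2.** (Shifted Weights) *Let $S_j$ be the $L_2$ norm of the projection of $\check f_j$ on $V_K$, with $K=\lceil n^{1/(2m+1)}\rceil$. Take $\lambda=n^{-r_0}$ and*
$$w_j=1+\big(a\,n^{-r_0/2}/S_j\big)^{\log n}.$$
*If $a$ is large enough, depending only on $m$, $p$, and the bounds on the design density, then $\hat f$ has the np-oracle property and uniform exponent $r_0$.*

**Remark 1.** The proofs use the quantities
$$\alpha=r-\tfrac12,\qquad\kappa=\tfrac12(1-r/r_0),\qquad\omega=(m-\tfrac12)(1-s). \tag{4.2}$$
They satisfy $\omega\ge r_0-1/2\ge\alpha$, and (4.1) reads $\alpha^2<\kappa\omega$. Informally, two requirements on $\gamma$ compete.

A zero component needs a penalty $\lambda w_j\gg n^{-1/2}$, while a rapidly oscillating component of size $n^{-r/2}$ needs $\lambda w_j\lesssim n^{-r}$. No seminorm separates a typical such component from noise by more than a factor $n^\kappa$. This calls for $\gamma\kappa>\alpha$.

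On the other hand, a component of unit Sobolev norm is overfitted unless $\lambda w_j\gtrsim n^{-1/2-\omega}$. At a suitable intermediate frequency, the same component multiplied by $n^{-\alpha}$ needs $\lambda w_j\lesssim n^{-1/2}$. Homogeneity then calls for $\gamma\alpha<\omega$.

**Remark 2.** Near the boundary of (4.1), our construction takes $\gamma$ close to $\omega/\alpha$. For $m=2$ this is about $1.86$ in Corollary 1(a), and $\gamma_*\approx2.56$ in Corollary 1(b).

**Remark 3.** Theorem 1 permits $\gamma=\log n$, so the added constant in Proposition 2 is essential. Those weights act as a block thresholding rule followed by a COSSO fit. The idea is familiar; see Cai (1999), and van de Geer, Bühlmann, and Zhou (2011) for a comparison of thresholding with adaptive weighting in linear models.

## 5. Conclusions and Further Work

In the ACOSSO, one number per component determines both whether the component is kept and how much it is smoothed. A power of a seminorm cannot serve both purposes at the minimax rate, and under the uniform design (4.1) gives the exact compromise. This is consistent with the theorems of SBRZ, which concern a fixed $f_0$.

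We have not determined the attainable region for dependent designs, where it could be smaller than (4.1). Models with interactions, and power weights based on nonlinear initial estimates, are also left open.

## A. Appendix

The positive constants $c,C$ may change from line to line and do not depend on $n$. We write $E_X$ and $P_X$ for conditioning on the design, and $h_{(j)}$ for the function $\boldsymbol x\mapsto h(x_j)$.

### A.1. Preliminary lemmas

Put $\Lambda_j=\lambda w_j/2$, $R=\boldsymbol y-\hat f$, and $\Delta=\hat f-f_0$. By convexity, $\hat f$ minimizes (2.2) if and only if $\langle R,1\rangle_n=0$ and, for each $j$,
$$|\langle R,h_{(j)}\rangle_n|\le\Lambda_j\|h\|_{\mathcal H}\ \ (h\in\mathcal H),\qquad\langle R,\hat f_j\rangle_n=\Lambda_j\|\hat f_j\|_{\mathcal H}. \tag{A.1}$$
Here $\infty\cdot0=0$. All minimizers have the same residual vector $R$.

For $J\ge1$, define
$$\|f\|_{[J]}^2=\|f\|^2+J^{-2m}\sum_j\|f_j\|_{\mathcal H}^2,\qquad Z_J=\sup_{\|f\|_{[J]}\le1}|\langle\varepsilon,f\rangle_n|,$$
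$$W_J=\max_j\ \sup\big\{|\langle g,h_{(j)}\rangle_n|:\ g_j=0,\ \|g\|_{[J]}\le1,\ \|h\|_{\mathcal H}\le1\big\}.$$

**Lemma 1.** *We have $EZ_J^2\le CJ/n$ and, for the uniform design, $EW_J^2\le CJ/n$. Let $J_n=n/\log^2n$. With probability tending to one, for all $f\in\mathcal F$ and $1\le J\le J_n$,*
$$\|f\|_n\le C\|f\|_{[J]},\qquad\|f\|_{[J]}\le C\Big(\|f\|_n+J^{-m}\sum_j\|f_j\|_{\mathcal H}\Big). \tag{A.2}$$

**Proof.** Let $\rho_{\boldsymbol x}$ represent evaluation at $\boldsymbol x$ in the norm $\|\cdot\|_{[J]}$. By (2.1), $\|\rho_{\boldsymbol x}\|_{[J]}^2\le CJ$. Since $Z_J=\|n^{-1}\sum_i\varepsilon_i\rho_{\boldsymbol x_i}\|_{[J]}$, the first bound follows.

For fixed $j$, the bilinear form in $W_J$ is an average of $n$ independent forms of rank one, each with squared Hilbert–Schmidt norm at most $CJ$. Under the uniform design they have mean zero. This gives the second bound.

For (A.2) we use Minsker (2017, Theorem 3.1 and Section 3.2). Let $T_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|T_i\|\le b$, and let $V=\sum_iET_i^2$ satisfy $\|V\|\le v$. Then, for $t^2\ge v+bt/3$,
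$$P\Big(\Big\|\sum_iT_i\Big\|>t\Big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

Take $J=J_n$ and $T_i=\rho_{\boldsymbol x_i}\otimes\rho_{\boldsymbol x_i}-\Sigma$, where $\Sigma$ is the mean of the first term. Then $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\asymp J$. We may take $b=CJ$ and $v=CnJ$, and we have $\operatorname{tr}V\le CnJ^2$. Testing $V$ on the constant function gives $\|V\|\ge n(\operatorname{tr}\Sigma-C)\ge n$ for large $n$.

With $t=\eta n$ for fixed $\eta>0$, the probability bound is $CJ^2\exp(-cn/J)\to0$. Hence, with probability tending to one,
$$\big|\|f\|_n^2-Ef^2(\boldsymbol x_1)\big|\le\eta\|f\|_{[J_n]}^2\quad\text{for all }f\in\mathcal F.$$
Take $\eta$ to be half the lower bound of the density, and use $\|f\|_{[J_n]}\le\|f\|_{[J]}$ for $J\le J_n$. ∎

We work on the event (A.2) from now on. Taking $J=J_n$ shows that, for $K=o(J_n)$ and large $n$,
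$$c\|f\|\le\|f\|_n\le C\|f\|\quad\text{whenever all components of $f$ lie in }V_K. \tag{A.3}$$

The next lemma is a weak form of known small ball inequalities; see Carbery and Wright (2001).

**Lemma 2.** *Let $N$ be a seminorm, $Y$ a Gaussian vector with any mean, and $M=EN(Y)$. For $0<t\le1/2$,*
$$P\big(tM\le N(Y)\le M/t\big)\ge1-t-2t^{2/3}.$$

**Proof.** Markov's inequality handles the upper tail. Write $N(y)=\max_{z\in D}|z'y|$ with $D$ compact, and let $\sigma^2=\max_{z\in D}\operatorname{Var}(z'Y)$. The Gaussian Poincaré inequality gives $\operatorname{Var}N(Y)\le\sigma^2$, so we may assume $\sigma>0$.

Let $q=P(N(Y)<tM)$. Chebyshev's inequality gives $q\le4\sigma^2/M^2$. Bounding the density of $z'Y$ for a maximizing $z$ gives $q\le tM/\sigma$. Thus $q^3\le4t^2$. ∎

### A.2. Lower bounds

We first show what an accurate fit implies about the penalties, however they were chosen.

**Lemma 3.** *Let $e=e_n$ satisfy $n^{-r_0/2}\le e=o(1/\log n)$, and let $\delta>0$. There are constants $c,A>0$ and, for large $n$, an event of probability at least $1-\delta$, determined by the design and $\varepsilon$, on which the following hold for all $f_0\in\mathcal B$, all penalties, and all minimizers with $\|\Delta\|_n\le e$.*

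(a) *$\Lambda_j\ge cn^{-m}e^{1-2m}$ for every $j$.*

(b) *If $1\le k\le e^{-1/m}$, $f_{0j}\perp V_{k-1}$, and $\|f_{0j}\|\ge Ae$, then $\Lambda_j\le Aek^{-m}$.*

(c) *If the design is uniform, $e=o(n^{-1/4})$, and $\hat f_j=f_{0j}=0$, then $\Lambda_j\ge cn^{-1/2}$.*

**Proof.** Put $K=\lceil8ne^2\rceil$, so that $e^{-1/m}\le K=o(J_n)$. Let $h$ be the least squares projection of $\varepsilon$ on $V_K$ in the variable $x_j$. Given the design, $n\|h\|_n^2$ is $\chi^2_K$, so $\|h\|_n\ge2e$ with probability tending to one. By (A.1) and (A.3),
$$e\|h\|_n\le\|h\|_n^2-\langle\Delta,h\rangle_n=\langle R,h\rangle_n\le C\Lambda_jK^m\|h\|_n .$$
Thus $\Lambda_j\ge c_0eK^{-m}$, which proves (a).

We next show that $\|\Delta\|_{[J]}\le Ce$ for $J=DK$, where $D\ge1$ is a large constant. By Lemma 1, outside an event of probability $\delta/3$,
$$|\langle R,f\rangle_n|\le(Z_J+Ce)\|f\|_{[J]}\le C_1\sqrt D\,e\,\|f\|_{[J]}\quad(f\in\mathcal F). \tag{A.4}$$
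Let $T=\max_j\|\Delta_j\|_{\mathcal H}$. By (A.2), $\|\Delta\|_{[J]}\le C_2(e+J^{-m}T)$. Neither $C_1$ nor $C_2$ depends on $D$.

If $T\le4$, the claim follows from $J^{-m}\le e$. Otherwise, at an index attaining $T$, (A.1) gives
$$\langle R,\Delta_j\rangle_n\ge\Lambda_j\big(\|\hat f_j\|_{\mathcal H}-\|f_{0j}\|_{\mathcal H}\big)\ge\Lambda_j(T-2)\ge\tfrac12c_0eK^{-m}T .$$
Combining this with (A.4),
$$\tfrac12c_0D^{m-1/2}J^{-m}T\le C_1C_2(e+J^{-m}T).$$
Choose $D$ with $c_0D^{m-1/2}\ge4C_1C_2$. Then $J^{-m}T\le e$, and the claim follows.

For (b), take $A$ large enough that $\|\Delta_j\|\le Ae/2\le\|f_{0j}\|/2$. The part of $\hat f_j$ orthogonal to $V_{k-1}$ then has norm at least $\|f_{0j}\|/2\ge\|\hat f_j\|/3$. Since $k\le J$, this gives
$$0<\|\hat f_j\|_{[J]}\le Ck^{-m}\|\hat f_j\|_{\mathcal H}.$$
The equality in (A.1) and (A.4) now give $\Lambda_j\le Cek^{-m}$. Enlarge $A$ if necessary.

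For (c), (A.1) gives
$$d_1\Lambda_j\ge|\langle\varepsilon,(\phi_1)_{(j)}\rangle_n|-d_1W_J\|\Delta\|_{[J]}.$$
The last term is at most $CW_Je=O_p(e^2)=o_p(n^{-1/2})$, while $\sqrt n\langle\varepsilon,(\phi_1)_{(j)}\rangle_n$ is asymptotically standard normal. ∎

As is customary in nonparametric testing (Ingster and Suslina (2003)), we use a random oscillating alternative. With $e$ and $A$ as in Lemma 3, let
$$k=\lfloor c_1e^{-1/m}\rfloor,\qquad G=2Aek^{-1/2}\sum_{i=k}^{2k-1}\xi_i\phi_i,$$
where the $\xi_i$ are i.i.d. standard normal and independent of the design and errors. Fix $c_1\in(0,1)$ small enough that $3Aed_{2k}\le1/3$. With probability tending to one, $Ae\le\|G\|\le3Ae$ and hence $\|G\|_{\mathcal H}\le1/3$. For a component equal to $G$, Lemma 3(b) then gives $\Lambda_j\le Ce^2$.

Suppose $e\asymp n^{-r/2}$. By (A.3), the conditional covariance of the vector $G_{(j)}$ is at most $C(ne^2/k)I\le Cn^{2\kappa}I$. Thus a multiple $Cn^\kappa\varepsilon$ has the law of $G_{(j)}$ plus an independent centered Gaussian vector. By Jensen's inequality, for every seminorm $N$,
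$$E_XN(G_{(j)})\le Cn^\kappa E_XN(\varepsilon). \tag{A.5}$$

**Proof of Theorem 1(i).** Suppose that $\alpha^2\ge\kappa\omega$. All regression functions in this proof depend only on $x_1$, and we use the same design and errors for all of them. Put
$$\Psi(\boldsymbol y)=\frac1{\sqrt n\,\Lambda_1}=\frac{2N_1(\boldsymbol y)^\gamma}{\lambda\sqrt n}.$$
This function is finite, even, and continuous, and its sublevel sets are convex. Fix $\delta=1/100$.

*Step 1: $\Psi(\varepsilon)\to0$ in probability.* Let $f_0=0$ and $\zeta=\sqrt n\langle\varepsilon-\bar\varepsilon,\phi_1\rangle_n$. If no component is selected, then $R=\varepsilon-\bar\varepsilon$, and (A.1) gives $|\zeta|\Psi(\varepsilon)\le d_1$.

The inequality of Khatri (1967) and Šidák (1967) states that a closed symmetric convex set and a symmetric slab are nonnegatively correlated under a centered Gaussian law. The same then holds for their complements. Hence, for $t>0$,
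$$P_X(\text{some component is selected})\ge P_X(\Psi(\varepsilon)>t)\,P_X(|\zeta|>d_1/t).$$
Given the design, $\zeta$ is centered normal, and its variance converges in probability to a positive constant. The last factor therefore has a positive limit, and selection consistency proves the claim.

*Step 2: There are $\eta,C>0$ such that*
$$P\big(\Psi(h+\varepsilon)>Cn^\omega\big)\le2\delta\quad\text{for all $n$ and all }\|h\|_{\mathcal H}\le\eta. \tag{A.6}$$
For fixed $h$ in the unit ball of $\mathcal H$, apply Lemma 3(a) with $e$ a large multiple of $n^{-s/2}$. The pointwise rate gives $\Psi(h+\varepsilon)=O_p(n^\omega)$. The unit ball is therefore the union, over integers $M$, of
$$\mathcal E_M=\big\{h:\|h\|_{\mathcal H}\le1,\ P(\Psi(h+\varepsilon)>Mn^\omega)\le\delta\text{ for all }n\big\}.$$
These sets are symmetric, and they are closed by Fatou's lemma. By Baire's theorem, one of them contains a closed ball, say with center $g$ and radius $\eta>0$. If $\|h\|_{\mathcal H}\le\eta$, it contains both $h+g$ and $h-g$. Now (A.6) follows from
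$$\Psi(h+\varepsilon)\le\max\{\Psi(h+g+\varepsilon),\Psi(h-g+\varepsilon)\}.$$

*Step 3: Comparison of the penalties.* Let $e=A_0n^{-r/2}$, with $A_0\ge1$ chosen so that $\sup_{\mathcal B}P(\|\Delta\|_n>e)\le\delta$ for large $n$. Take $A$ from Lemma 3, and set
$$l=\lceil(\sqrt n\,e)^{1/m}\rceil,\qquad u=\eta\phi_l/d_l,\qquad\beta=Aed_l/\eta\asymp n^{-\alpha}.$$
Then $\|u\|_{\mathcal H}=\eta$ and $\|\beta u\|=Ae$. Since $r>1/2$, we have $l\le e^{-1/m}$ and $\beta<1$ for large $n$.

Fix $t>0$. For large $n$, the following inequalities hold together with positive probability, with constants that do not depend on $t$:
$$\Psi(\varepsilon)\le t,\qquad\Psi(u+\varepsilon)\le Cn^\omega,$$
$$\Psi(\beta u+\varepsilon)\ge c,\qquad\Psi(G+\varepsilon)\ge cn^\alpha,$$
$$N_1(G+\varepsilon)\le Cn^\kappa N_1(\varepsilon).$$
The first line comes from Steps 1 and 2, the second from Lemma 3(b), and the third from (A.5) and Lemma 2. Fix an outcome at which all of them hold.

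For large $n$, $\Psi$ is not constant, so $\gamma>0$. The inequalities for $\varepsilon$ and $G+\varepsilon$ give
$$(cn^\alpha/t)^{1/\gamma}\le Cn^\kappa\le Cn^{\alpha^2/\omega}.$$
Define $\theta_n$ by
$$(cn^\alpha/t)^{\theta_n}=Cn^{\alpha^2/\omega}. \tag{A.7}$$
Then $\theta_n\to\alpha/\omega$ and $\gamma\theta_n\ge1$. It follows that $\Psi^{\theta_n}$ is convex. Since $\beta u+\varepsilon=(1-\beta)\varepsilon+\beta(u+\varepsilon)$,
$$c^{\theta_n}\le t^{\theta_n}+\beta\,(Cn^\omega)^{\theta_n}.$$
By (A.7), $n^{\omega\theta_n}=n^\alpha\{C(t/c)^{\theta_n}\}^{\omega/\alpha}$, and $\beta n^\alpha$ is bounded. Letting $n\to\infty$ yields
$$c^{\alpha/\omega}\le t^{\alpha/\omega}+C't,$$
with $C'$ independent of $t$. This is false for small $t$. ∎

**Proof of Theorem 2.** Decreasing $r$ strengthens the conclusion, so assume $r_*<r<r_0$. Use (4.2) with $s=r$. The calculation in the proof of Corollary 1 below shows that $\alpha^2>\kappa\omega$. Choose $\eta\in(0,\alpha)$ with $\alpha(\alpha-\eta)>\kappa\omega$.

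Apply Lemma 3 with $e=n^{-r/2}$ and $\delta=1/100$, and put
$$l=\lceil(n^{1/2+\eta}e)^{1/m}\rceil,\qquad u=\phi_l/(3d_l),\qquad\beta=ed_l\log n=n^{\eta-\alpha+o(1)}.$$
For large $n$, $l\le e^{-1/m}$. Independently of everything else, draw distinct indices $j_1,j_2,j_3$ uniformly at random, and a standard normal $\xi_0$. Set
$$f_0=G_{(j_1)}+\beta\xi_0u_{(j_2)}+u_{(j_3)}.$$
With probability tending to one, $f_0\in\mathcal B$ and its first two displayed components have $L_2$ norm at least $Ae$.

Let $E'$ denote expectation given the design and the three indices. For $i=1,2$, let $\boldsymbol y^i$ be $\boldsymbol y$ with component $j_i$ of the signal removed. Consider the conditions
$$E'N_{j_i}(\boldsymbol y^i)\le\max_{j\in U}E'N_j(\boldsymbol y^i)\quad(i=1,2),\qquad N_{j_2}(u_{(j_2)})\le N_{j_3}(u_{(j_3)}). \tag{A.8}$$
Given the design and the other two indices, the law of $\boldsymbol y^i$ does not depend on $j_i$. The $i$th condition thus fails for at most one of the $p-2$ possible values of $j_i$. By symmetry, the last condition has probability at least $1/2$. So (A.8) has probability at least $1/2-2/(p-2)\ge1/10$.

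Symmetry of $\varepsilon$ and Jensen's inequality give
$$E'N_j(\varepsilon)\le E'N_j(\boldsymbol y^i)\le E'N_j(\boldsymbol y),\qquad N_{j_3}(u_{(j_3)})\le E'N_{j_3}(\boldsymbol y).$$
Let $M=\max_{j\in U}E'N_j(\boldsymbol y)$. Under (A.8), the triangle inequality and (A.5) give
$$E'N_{j_1}(\boldsymbol y)\le Cn^\kappa M,\qquad E'N_{j_2}(\boldsymbol y)\le M+\beta E'N_{j_3}(\boldsymbol y).$$
Conditionally, $\boldsymbol y$ is Gaussian. Apply Lemma 2 to each $N_j$, and write $N_U=\max_{j\in U}N_j(\boldsymbol y)$. After discarding a further event of probability $1/100$,
$$N_{j_1}(\boldsymbol y)\le Cn^\kappa N_U,\qquad N_{j_2}(\boldsymbol y)\le C\max\{N_U,\beta N_{j_3}(\boldsymbol y)\}. \tag{A.9}$$
For large $n$, all these events and that of Lemma 3 hold together with probability at least $1/20$. None of them involves $\lambda$ or $\gamma$.

Suppose that, on their intersection, some $\lambda>0$ and $\gamma\le\Gamma_n$ give a minimizer with $\|\Delta\|_n\le e$ that vanishes on $U$. With $\Psi_j=(\sqrt n\Lambda_j)^{-1}$, Lemma 3 gives
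$$\max_{j\in U}\Psi_j\le C,\qquad\Psi_{j_1}\ge cn^\alpha,\qquad\Psi_{j_2}\ge cn^\eta,\qquad\Psi_{j_3}\le Cn^\omega.$$
Raise (A.9) to the power $\gamma$. Since $C^\gamma=n^{o(1)}$ uniformly in $\gamma\le\Gamma_n$,
$$n^\alpha\le n^{\kappa\gamma+o(1)},\qquad n^\eta\le n^{o(1)}\max\{1,\beta^\gamma n^\omega\}.$$
For large $n$, the second inequality forces $\beta^\gamma n^\omega\ge1$. Thus $\kappa\gamma\ge\alpha-o(1)$ and $\gamma(\alpha-\eta-o(1))\le\omega$, which contradicts the choice of $\eta$.

Finally, Fubini's theorem gives a nonrandom $f_0\in\mathcal B$ for which the conclusion holds on an event of probability at least $1/20$. ∎

### A.3. Attainability

**Lemma 4.** *Let $0<s\le r_0$ and $\omega=(m-1/2)(1-s)$. Suppose the penalties, which may be random, satisfy $\max_j\Lambda_j^{-1}=O_p(n^{1/2+\omega})$. Then, for any sequences $f_0,g\in\mathcal F$,*
$$\|\hat f-g\|_n^2+n^{-1/2-\omega}\sum_j\|\hat f_j-g_j\|_{\mathcal H}=O_p\Big(n^{-s}+\|f_0-g\|_n^2+\sum_j\Lambda_j\|g_j\|_{\mathcal H}\Big).$$

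**Proof.** Put $v=\hat f-g$, $T=\sum_j\|v_j\|_{\mathcal H}$, and $Q=\sum_j\Lambda_j\|g_j\|_{\mathcal H}$, which we may assume is finite. By taking $c$ small, we have $\min_j\Lambda_j\ge\Lambda:=cn^{-1/2-\omega}$ with probability as close to one as desired.

On that event, (A.1) gives $\langle R,v\rangle_n\ge\Lambda T-2Q$. Since $R=\varepsilon+(f_0-g)-v$, (A.2) yields
$$\|v\|_n^2+\Lambda T\le CZ_J(\|v\|_n+J^{-m}T)+\|f_0-g\|_n\|v\|_n+2Q .$$
Take $J=Dn^{1-s}$. Then $E(Z_JJ^{-m})\le CD^{1/2-m}n^{-1/2-\omega}$. For a large constant $D$, we therefore have $CZ_JJ^{-m}\le\Lambda/2$ with probability as close to one as desired. In that case
$$\|v\|_n^2+\Lambda T\le(CZ_J+\|f_0-g\|_n)^2+4Q,$$
and $Z_J^2=O_p(n^{-s})$. ∎

We also need the distribution of $\check f$. Let $\check{\boldsymbol\theta}$ be its coefficient vector in the basis formed by $1$ and the $(\phi_k)_{(j)}$, $k\le K'$. Let $\boldsymbol\theta_0$ hold the corresponding coefficients of $f_0$. By (A.2) with $J=K'$, the remainder of $f_0$ has empirical norm at most $Cn^{-1/2}\|f_0\|_{\mathcal F}$. By (A.3), $\check{\boldsymbol\theta}$ is therefore conditionally Gaussian with
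$$\frac cnI\le\operatorname{Cov}_X(\check{\boldsymbol\theta})\le\frac CnI,\qquad|E_X\check{\boldsymbol\theta}-\boldsymbol\theta_0|\le Cn^{-1/2}\|f_0\|_{\mathcal F}. \tag{A.10}$$

**Proof of Theorem 1(ii).** We may assume $\alpha\ge\kappa$. If not, increase $r$ to $4m/(6m+1)$, where $\alpha=\kappa$, and increase $s$ to this value if it is smaller. Condition (4.1) still holds, because now $\omega>\alpha=\kappa$.

Since $\alpha^2<\kappa\omega$ and $2\alpha<r$, we can fix $\gamma$ with
$$\max\{\alpha/\kappa,\ 2\omega/r\}<\gamma<\omega/\alpha. \tag{A.11}$$
In particular, $\gamma>1$. Set $e=n^{-r/2}$ and
$$\lambda=2n^{-1/2-\omega},\qquad K=\lceil n^{r/(2m)}\rceil,\qquad\nu=\frac{n^{-\omega/\gamma}}{\log n},\qquad\tau=\nu\sqrt{n/K}.$$
Then $\tau e\asymp\nu n^\kappa$. Since $\kappa\le\alpha<\omega/\gamma<r/2$, we have $\tau\to\infty$ and $\tau=o(K^m)$. Let $f_0$ be any sequence that is bounded in $\mathcal F$.

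*The penalties.* For large $n$, $\min(d_k,\tau)=\tau$ whenever $k>K/2$. Thus (A.10) gives $E_XN_j(\varepsilon)\asymp\tau\sqrt{K/n}=\nu$. It also shows that $N_j(f_0)$ differs from $|f_{0j}|_\tau$ by at most $C\tau n^{-1/2}=o(\nu)$.

The mean $E_XN_j(\boldsymbol y)$ lies between the maximum and the sum of $N_j(f_0)$ and $E_XN_j(\varepsilon)$. By Lemma 2,
$$\Lambda_j\asymp_p n^{-1/2-\omega}\big(|f_{0j}|_\tau+\nu\big)^{-\gamma}, \tag{A.12}$$
where $\asymp_p$ means that both ratios are $O_p(1)$. Since $|h|_\tau\le\|h\|_{\mathcal H}$, Lemma 4 applies. Note also that $n^{-1/2-\omega}\nu^{-\gamma}=n^{-1/2}(\log n)^\gamma$.

*The pointwise rate.* Fix $f_0$ and take $g=f_0$. For $j\notin U$, we have $|f_{0j}|_\tau\to\|f_{0j}\|_{\mathcal H}>0$. Hence $\Lambda_j=O_p(n^{-1/2-\omega})=O_p(n^{-s})$, because $1/2+\omega\ge r_0\ge s$. Lemma 4 gives the rate.

*The uniform rate.* Let $a_j$ be the part of the expansion of $f_{0j}$ with $k\le K$ and $d_k\le\tau$. Let $b_j$ be the part with $k\le K$ and $d_k>\tau$. Then
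$$|f_{0j}|_\tau^2=\|a_j\|_{\mathcal H}^2+\tau^2\|b_j\|^2 .$$
Let $g$ have the same constant term as $f_0$, and put $g_j=a_j+b_j1\{\|b_j\|>e\}$. As $K^{-m}\le e$, we have $\|f_0-g\|_n\le C\|f_0-g\|_{[K]}\le Ce$.

By (A.12) and $\gamma>1$,
$$\Lambda_j\|a_j\|_{\mathcal H}=O_p\big(n^{-1/2}\nu(\log n)^\gamma\big).$$
When $\|b_j\|>e$,
$$\Lambda_j\|b_j\|_{\mathcal H}=O_p\big(n^{-1/2-\omega}(\tau e)^{-\gamma}\big)=O_p\big(n^{-1/2-\kappa\gamma}(\log n)^\gamma\big).$$
Both bounds are $o_p(n^{-r})$ by (A.11). Lemma 4 gives
$$\|\Delta\|_n=O_p(e),\qquad\sum_j\|\Delta_j\|_{\mathcal H}=O_p(n^{1/2+\omega-r}).$$
Since $\omega\le(m-1/2)(1-r)$, (A.2) also gives
$$\|\Delta\|_{[J]}=O_p(e),\qquad J=n^{1-r}. \tag{A.13}$$
In particular, fixed nonzero components are retained with probability tending to one.

*Exclusion of zero components.* We check (A.1) for a restricted fit, as in the witness method of Wainwright (2009). Let $f^\circ$ be a minimizer when $\Lambda_j$ is replaced by $\infty$ for $j\in U$. Because $g_j=0$ on $U$, (A.13) also holds for $f^\circ-f_0$. For $j\in U$, Lemma 1 gives
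$$\sup_{\|h\|_{\mathcal H}\le1}|\langle\boldsymbol y-f^\circ,h_{(j)}\rangle_n|\le CZ_1+W_J\|f^\circ-f_0\|_{[J]}=O_p(n^{-1/2}+e^2)=O_p(n^{-1/2}).$$
By (A.12), the original penalties on $U$ satisfy $\Lambda_j\asymp_pn^{-1/2}(\log n)^\gamma$. So, with probability tending to one, these suprema are strictly smaller than $\Lambda_j$, and $f^\circ$ satisfies (A.1) for the original problem.

Every minimizer then has residual $\boldsymbol y-f^\circ$, and the equality in (A.1) forces $\hat f_j=0$ on $U$. The bounded sequence $f_0$ was arbitrary, so the conclusions are uniform over $\mathcal B$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $s=r_0$ for (a). For (b) take $s=r$, noting that a uniform rate implies the same pointwise rate on $\mathcal B$. In each case the left side of (4.1) increases from zero on $[1/2,r_0]$ and the right side decreases to zero, so there is a single crossing. Other values of $r$ follow by monotonicity of the rates.

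In (a), $(2m-1)(1-r_0)=2r_0-1$. At $r=3/4$, the left side is $1/4$ and the right side is smaller, so $r_\dagger<3/4$.

In (b), put $D=\gamma_*^2+\gamma_*-1$. From $\gamma_*(\gamma_*-1)=2m$ we obtain
$$2r_*-1=\frac{2m-1}D,\qquad1-r_*=\frac{\gamma_*}D,\qquad1-\frac{r_*}{r_0}=\frac{2m-1}{\gamma_*D}.$$
Hence the two sides of (4.1) agree at $r=s=r_*$. ∎

### A.4. The $L_2$ weights and the shifted weights

**Proof of Proposition 1.** Let $f_0\in\mathcal B$, $J=n^{1-r_0}$, and $v=\tilde f-f_0$. Then $J^{-2m}\asymp\lambda_0$. Comparing (3.2) at $\tilde f$ and $f_0$, and using (A.2), gives
$$c\|v\|_{[J]}^2\le2Z_J\|v\|_{[J]}+C\lambda_0 .$$
Thus $\|v\|=O_p(n^{-r_0/2})$ uniformly over $\mathcal B$. In particular, $\Lambda_j^{-1}=O_p(n^{r_0})$, and Lemma 4 applies with $s=r_0$.

Let $e=n^{-r_0/(2+\gamma)}$, and obtain $g$ from $f_0$ by deleting the components with $\|f_{0j}\|\le e$. By (A.2), $\|f_0-g\|_n\le Ce$. Since $\|v\|=o_p(e)$, each remaining component has $\Lambda_j=O_p(n^{-r_0}e^{-\gamma})=O_p(e^2)$. Lemma 4 gives the upper bound.

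Conversely, suppose the uniform exponent $r$ holds. It is enough to consider $0<r\le r_0$. Let $e$ now be a large multiple of $n^{-r/2}$, and take $f_0=Ae(\phi_k)_{(1)}\in\mathcal B$ with $k=\lfloor c_1e^{-1/m}\rfloor$. Then $\|\tilde f_1\|=O_p(e)$. Together with Lemma 3(b), this shows that, with positive probability for all large $n$,
$$cn^{-r_0}e^{-\gamma}\le\Lambda_1\le Ce^2 .$$
Hence $r(2+\gamma)\le2r_0$. ∎

**Proof of Proposition 2.** Let $f_0$ be any bounded sequence in $\mathcal F$. Put $t_n=an^{-r_0/2}$, and let $\mu_j$ be the $L_2$ norm of the projection of $f_{0j}$ on $V_K$. By (A.10), $|S_j-\mu_j|$ is bounded by $O(n^{-1/2})$ plus a variable distributed as $(C\chi_K^2/n)^{1/2}$, with $C$ independent of $f_0$. For large $a$, therefore, $\max_j|S_j-\mu_j|\le t_n/3$ with probability tending to one.

Obtain $g$ from $f_0$ by deleting the components with $\mu_j<2t_n$. Then
$$\|f_0-g\|_n\le C\|f_0-g\|_{[K]}=O(n^{-r_0/2}).$$
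All weights are at least one, and those of the components kept in $g$ are at most two. Lemma 4 with $s=r_0$ gives $\|\Delta\|_n^2=O_p(n^{-r_0})$ and $\sum_j\|\Delta_j\|_{\mathcal H}=O_p(1)$. By (A.2), $\|\Delta\|\to0$ in probability, so fixed nonzero components are retained.

For $j\in U$ we have $w_j\ge3^{\log n}\ge n$, so $\Lambda_j\to\infty$ in probability. Comparing (2.2) at $\hat f$ and at zero gives $\|R\|_n\le\|\boldsymbol y\|_n=O_p(1)$. By (A.1) and (2.1),
$$\Lambda_j\|\hat f_j\|_{\mathcal H}\le C\|R\|_n\|\hat f_j\|_{\mathcal H}.$$
Hence $\hat f_j=0$ with probability tending to one. ∎
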